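# Existence and Near-Minimal Size of Multi-Resolution Approximate Bisimulations for Deterministic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite deterministic abstractions of autonomous, deterministic, discrete-time systems, with a space-dependent resolution expressed as a bound $h$ in an arbitrary metric. Coppola et al. proved that such abstractions exist for incrementally uniformly bounded (δ-UB) systems on a compact set attracted to an asymptotically stable equilibrium.

We replace these hypotheses by one quantity, $M(h)$, the largest total length of a family of mutually separated trajectory segments. With no assumption on the map or the state set, every abstraction of resolution $h/2$ has at least $M(h)$ states. If $M(h)$ is finite, then $M(h)$ states suffice for resolution $(3+\log_2M(h))h$, and $M(h)^{1+1/K}$ states suffice for resolution $(K+2)h$, for every integer $K\ge1$. This characterises existence at all resolutions and determines the growth exponent of the minimal size. Some loss between the bounds is unavoidable, although our examples do not match the loss incurred.

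For δ-UB systems with linear gain on a bounded subset of $\mathbb R^n$ with interior, which settle to within $r$ of an equilibrium in time of order $r^{-p}$, the minimal size is $\Theta(h^{-\max(n,p)})$.

## I. Introduction

An approximate bisimulation allows a continuous-state system to be analysed through a finite model with a known error. Multi-resolution bisimulations [2] let this error vary over the state space. Coppola, Schnitzer, Giacobbe, Abate and Mazo [1] ask which systems have such a model and how small it can be. Their main theorem gives a sufficient condition for existence and no bound on size.

An abstraction needs states for two reasons: to distinguish trajectories, and to count time along a slow trajectory. It saves states by rounding one trajectory onto another, but without contraction the rounding errors add up. We show how to obtain nearly all the possible savings while rounding each trajectory only a few times.

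**Related work:** The closest result is [1, Theorem 2], recalled as Theorem 1 below. Grid constructions based on incremental Lyapunov functions [3], [4] give upper bounds on size for incrementally stable systems. Delimpaltadakis and Gleizer [5] derive rate-distortion lower bounds for average error over a finite horizon. We consider worst-case error over an infinite horizon and give an upper bound for every system as well. Approximate minimisation has also been studied for finite Markov chains [6], [7].

Several of our tools are borrowed. The trajectory distance is the bisimulation distance of [8], and our packings adapt Bowen's separated sets [9]. The link between bounded complexity and equicontinuity is classical [10]. Our deterministic construction uses cluster merging, as in network decompositions [11]. The randomised one uses nested samples in the manner of Thorup and Zwick [12], analysed by a standard sampling argument [13].

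**Main Contributions:** Theorem 2 bounds the minimal size from both sides, for every deterministic autonomous system and every metric. It gives a necessary and sufficient condition for existence at all resolutions, which contains the theorem of [1]. It also determines the best resolution attainable with $k$ states up to a factor $O(\log k)$. We are not aware of an earlier two-sided bound in this generality.

Theorem 3 shows that the two sides cannot be matched up to constants. Theorem 4 finds the exact order of the minimal size for δ-UB systems with linear gain and power-law settling time.

**Organisation:** Sections II and III fix the setting. Section IV states the main result, Section V specialises to δ-UB systems, and Section VI gives examples. The longer proofs are in the Appendix.

## II. Preliminaries

**Definition 1.** A *transition system* (TS) $S$ consists of a nonempty metric space $(X,d)$ and a map $f:X\to X$. ◁

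As in the synthesis problem of [1], every state is initial. Other initial sets are handled by replacing $X$ with the reachable set. We write $\mathrm{Orb}(A)=\bigcup_{k\ge0}f^k(A)$, and call $O$ *invariant* if $f(O)\subseteq O$.

The TS is *δ-UB* if $d(f^kx,f^ky)\le\alpha(d(x,y))$ for all $k,x,y$ and some class $\mathcal K$ function $\alpha$. It has *linear gain* $\lambda$ if $\alpha(s)=\lambda s$.

**Definition 2** ([1]). A *deterministic abstraction* $\hat S$ is given by a finite set $\hat X\subseteq X$ and a quantiser $\kappa:X\to\hat X$. Its transition map is $\hat f=\kappa\circ f$, and its initial set is $\kappa(X)$. ◁

## III. Multi-resolution Bisimulation

**Definition 3** ([1], [2]). Let $\epsilon:X\times X\to\mathbb R_{>0}$. A relation $R\subseteq X\times\hat X$ is an *approximate bisimulation with resolution* $\epsilon$ if:

1. every $x\in X$ is related to an initial abstract state, and conversely;
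2. $(x,z)\in R$ implies $(fx,\hat fz)\in R$;
3. $(x,z)\in R$ implies $d(x,z)\le\epsilon(x,z)$.

If such a relation exists, we say that $\hat S$ has resolution $\epsilon$. ◁

**Theorem 1** ([1, Theorem 2]). Let $S$ be δ-UB with an asymptotically stable equilibrium, and let $X$ be a compact subset of its region of attraction. Then $S$ has a deterministic abstraction for every resolution function. □

We read this statement with $\inf\epsilon>0$, which holds whenever $\epsilon$ is continuous. Some such condition is needed, since otherwise condition 3 can force $x=z$.

For estimating sizes, it is convenient to move the space dependence of $\epsilon$ into the metric. The following is the distance ratio metric of geometric function theory [14].

**Proposition 1.** Let $\omega:X\to\mathbb R_{>0}$ be $u$-Lipschitz, $u>0$, and let $\epsilon(x,y)=\min(\omega(x),\omega(y))$. Then
$$d_\epsilon(x,y)=\log_{1+u}\bigl(1+u\,d(x,y)/\epsilon(x,y)\bigr)$$
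is a metric. Moreover, $d_\epsilon\le h$ if and only if $d\le\frac{(1+u)^h-1}{u}\,\epsilon$. □

*Proof.* Put $F(x,y)=1+u\,d(x,y)/\omega(x)$. Since $F(x,y)\ge\omega(y)/\omega(x)$,
$$F(x,y)F(y,z)\ge F(x,y)+u\,d(y,z)/\omega(x)\ge F(x,z).$$
So $\log F$ satisfies the triangle inequality, as does the maximum of $\log F$ and its transpose. The last claim is a rearrangement. □

This covers the specification $u\min(\|x\|,\|z\|)+v$ of [1], with $v>0$. We therefore work with a constant bound $h$ in an arbitrary metric $d$.

**Problem Statement.** Let $N(h)$ be the least number of states of a deterministic abstraction with resolution $h$, and $\infty$ if there is none. Decide when $N(h)$ is finite, and estimate it. ◁

## IV. Compact Abstractions

The *trajectory distance* is
$$\rho(x,y)=\sup_{k\ge0}d(f^kx,f^ky)\in[0,\infty].$$
It satisfies the triangle inequality, and
$$d\le\rho,\qquad \rho(fx,fy)\le\rho(x,y).\tag{1}$$

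**Definition 4.** The *closing time* $T_h(x)$ is the least value of $m+q$, over integers $m\ge0$ and $q\ge1$, such that
$$\rho(f^{m+jq}x,f^mx)\le h\quad\text{for all }j\ge1.\tag{2}$$
It is $\infty$ if no such pair exists. An *$h$-segment* is a finite set $\{x,fx,\dots,f^{\ell-1}x\}$ with $1\le\ell\le T_h(x)$. ◁

The $\ell$ points of a segment are distinct, because a repetition would give $T_h(x)<\ell$.

**Definition 5.** An *$h$-packing* is a finite family of $h$-segments in which points of different segments are at $\rho$-distance greater than $h$. We denote by $M(h)$ the supremum of the total number of points in an $h$-packing. ◁

For the identity map, $M(h)$ is the usual packing number of $X$. For an irrational rotation of the circle, which is δ-UB, all closing times are infinite once $h$ is small.

### A. Existence and Size

**Theorem 2.** For every TS and every $h>0$,
$$M(2h)\le N(h).\tag{3}$$
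If $M(h)<\infty$, then
$$N\bigl((3+\log_2M(h))\,h\bigr)\le M(h),\tag{4}$$
and, for every integer $K\ge1$,
$$N\bigl((K+2)h\bigr)\le M(h)^{1+1/K}.\tag{5}$$
□

The proof is in Appendix A. It uses no continuity, compactness or stability. At a single scale, $M(h)<\infty$ is sufficient for resolution $3h$ and necessary for resolution $h/2$. Across all scales, the criterion is exact.

**Corollary 1.** The following are equivalent:

(a) $N(h)<\infty$ for all $h>0$;

(b) $M(h)<\infty$ for all $h>0$;

(c) $(X,\rho)$ is totally bounded, and $T_h(x)<\infty$ for all $x$ and all $h>0$. □

*Proof.* Theorem 2 gives (a)⇔(b). For (b)⇒(c), consider packings made of single points, and packings made of one segment.

Given (c), cover $X$ by finitely many $\rho$-balls of radius $h/3$ with centres $x_i$. In the $i$-th ball, $T_h\le T_{h/3}(x_i)$, and at most one segment of an $h$-packing starts there. Hence $M(h)\le\sum_iT_{h/3}(x_i)$. □

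Call a periodic point $y$ *stable* if $\rho(x,y)\to0$ as $x\to y$. The next result contains Theorem 1. It does not assume δ-UB, and it allows several attractors, limit cycles and continua of equilibria.

**Corollary 2.** Let $X$ be compact and $f$ continuous, and suppose that the closure of every trajectory contains a stable periodic point. Then $S$ has a deterministic abstraction for every $\epsilon$ with $\inf\epsilon>0$. □

*Proof.* Fix $h$ and $x$, and take such a point $y$, of period $q$. Choose an open neighbourhood $U$ of $y$ on which $\rho(\cdot,y)\le h/2$, and $m$ with $f^mx\in U$. By (1), condition (2) holds.

By continuity, all $x'$ near $x$ satisfy $f^mx'\in U$ and $d(f^kx',f^kx)\le h$ for $k<m$. Thus $\rho(x',x)\le h$ near $x$, and compactness gives (c). □

**Corollary 3.** For every TS:

(i) With $h_k=\inf\{h:M(h)\le k\}$, the infimum of the resolutions attainable with at most $k$ states lies between $h_k/2$ and $(3+\log_2k)h_k$.

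(ii) As $h\to0$, the ratios $\log N(h)/\log(1/h)$ and $\log M(h)/\log(1/h)$ have the same upper limit and the same lower limit. □

*Proof.* Part (i) restates (3) and (4). In (ii), one direction follows from (3). For the other, $M(h)\le h^{-a}$ implies $N(h')\le h^{-a}$, where $h'=(3+a\log_2(1/h))h$. As $h\to0$, $h'$ takes all small positive values and $\log h'/\log h\to1$. □

**Remark 1.** Nondeterministic bisimilar models obey the same lower bound. Since $S$ is deterministic, every successor of a state related to $x$ must be related to $fx$. One may therefore keep a single successor per state, and the proof of (3) applies. ◁

### B. Limits of the Packing Bound

Even under the hypotheses of Theorem 1, a constant loss in resolution can require a polynomial loss in size.

**Theorem 3.** For every integer $K\ge1$, there are systems satisfying the hypotheses of Theorem 1, with $X$ a finite subset of $\mathbb R$, and values of $h$ with $M(h)$ arbitrarily large, such that
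$$N(Kh)\ge M(h)^{1+4^{-K-1}}.$$
Moreover, the factor $3+\log_2M$ in (4) cannot be replaced by any function that is $o(\log\log M)$. □

The proof is in Appendix B.

## V. Incrementally Uniformly Bounded Systems

In this section $X\subset\mathbb R^n$ is bounded, $d$ is Euclidean, and $S$ has linear gain $\lambda$. Thus $d\le\rho\le\lambda d$. In the upper bounds, $M$ can then be replaced by a count of grid cells, each weighted by an occupation time.

**Proposition 2.** Tile $\mathbb R^n$ by cubes of diameter $h/\lambda$. Let $W(h)$ be the sum, over all cubes, of the supremum of the number of points that one $h$-segment has in the cube. Then
$$M(h)\le W(h)\le C\,N(h/2),$$
where $C$ depends only on $n$ and $\lambda$. □

*Proof.* A cube meets at most one segment of a packing, which gives the first inequality. At resolution $h/2$, the points of an $h$-segment are related to distinct abstract states, by the proof of (3). Each abstract state lies within $h/2$ of at most $C$ cubes, which gives the second. □

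For an equilibrium $x^*\in X$, let the *settling time* $\tau(r)$ be the least $k$ such that $f^k(X)$ lies in the closed ball of radius $r$ about $x^*$.

**Theorem 4.** Suppose in addition that $X$ has nonempty interior and that $\tau(r)=O(r^{-p})$ as $r\to0$, with $p>0$. Then there are $c,C>0$ such that, for small $h$,
$$\max\{c\,h^{-n},\ \tau(2h)\}\le N(h)\le C\,h^{-\max(n,p)}.$$
In particular, $N(h)=\Theta(h^{-\max(n,p)})$ if $p\le n$ or if $\tau(r)=\Theta(r^{-p})$. □

The proof is in Appendix C. The order $h^{-\max(n,p)}$ is unchanged for a resolution $h\epsilon$ with $\epsilon$ between two positive constants.

## VI. Examples

### A. Slow Convergence

On the closed unit ball of $\mathbb R^n$, let $f(x)=x(1+|x|^p)^{-1/p}$. Its Jacobian is symmetric with eigenvalues in $(0,1]$, so the gain is $1$. Also $f^k(x)=x(1+k|x|^p)^{-1/p}$, so $\tau(r)=\lceil r^{-p}-1\rceil$ for $r<1$. Theorem 4 gives $N(h)=\Theta(h^{-\max(n,p)})$.

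Compare the grid $\eta\mathbb Z^n\cap X$ with nearest-point quantisation. For small $h$, coverage forces $\eta\le2h$, so some grid point $z$ has $h<|z|\le3h$. It cannot be fixed by $\hat f$, since all trajectories tend to $0$. Hence
$$\eta/2\le|f(z)-z|\le(3h)^{p+1}/p,$$
and the grid has $\Omega(h^{-n(p+1)})$ states. For $n=p=2$, this is $h^{-6}$ against the optimal $h^{-2}$.

### B. Relative Resolution

Let $X$ be a product of $s$ closed Euclidean unit balls, with norm $\|x\|=\max_i|x_i|$. Let $f$ act on block $i$ as $a_iQ_i$, with $Q_i$ orthogonal and the $a_i\in(0,1)$ distinct. Take $\epsilon(x,z)=u\min(\|x\|,\|z\|)+v$ with $u>0$ fixed, and put $\Lambda=\log(1/v)$.

Covering $X$ at this resolution takes only $O(\Lambda)$ points. However, the smallest abstraction has $\Theta(\Lambda^s)$ states as $v\to0$.

*Upper bound.* We use logarithmic quantisation [15] in each block. Choose a finite $ua_i$-dense subset $Y$ of the annulus $a_i<|x|\le1$. The abstract states are $0$ and the $O(\Lambda)$ points of $\mathrm{Orb}(Y)$ with norm above $v/(1+u)$.

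Relate $x$ to $z\ne0$ if $|x-z|\le u\min(|x|,|z|)$, and to $0$ if $|x|\le v$. Let $\kappa$ fix the abstract states, send the ball of radius $v/(1+u)$ to $0$, and send any other point to a related state. This relation covers the block and is preserved by transitions. The product over the blocks has resolution $\epsilon$.

*Lower bound.* Put $\lambda_i=-\log a_i$, $t_i=\max_j\lambda_j-\lambda_i$ and $\zeta_i=-1-t_i^2/2$. For $j\ne i$,
$$(\zeta_i-t_i\lambda_i)-(\zeta_j-t_i\lambda_j)=(t_i-t_j)^2/2>0.$$
Fix small $c,\theta>0$, and consider states with $\log|x_i|\in\theta\Lambda[\zeta_i-c,\zeta_i+c]$ for all $i$. For large $\Lambda$, at time $\lfloor\theta\Lambda t_i\rfloor$ block $i$ has the largest norm, and this norm is at least $v$.

Two points of norm at least $v$ that are related to one abstract state have norms within a factor $(2+u)^2$ of each other. So each abstract state serves only a bounded range of each $\log|x_i|$, and $\Omega(\Lambda^s)$ states are needed.

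## VII. Conclusions and Discussion

For deterministic autonomous systems, segment packings decide whether finite abstractions exist at all resolutions. They also determine the best resolution for a given number of states, up to a logarithmic factor.

The optimal trade-off remains open. The worst-case excess exponent at resolution $(K+2)h$ lies between $4^{-K-3}$ and $1/K$, and the optimal factor in (4) lies between $\log\log M$ and $\log M$ in order. Our quantisers and relations are defined through $\rho$ and need not fit the polytopic templates of [1]. We make no claim about the cost of computing them.

## Appendix

### A. Theorem 2

**Proof of (3).** Fix an abstraction with resolution $h$. By conditions 2 and 3, two points related to the same abstract state are at $\rho$-distance at most $2h$.

Take a $2h$-packing. For a segment with first point $x$ and length $\ell$, choose $z$ related to $x$, and assign $\hat f^kz$ to $f^kx$ for $k<\ell$. Different segments receive disjoint sets of abstract states.

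Suppose that $\hat f^{m+q}z=\hat f^mz$ with $q\ge1$ and $m+q<\ell$. Then all the points $f^{m+jq}x$ are related to $\hat f^mz$, so $T_{2h}(x)\le m+q<\ell$. This is impossible, so the assignment is injective. □

The upper bounds need two lemmas. Call $x$ *$h$-near* a set $O$ if $\rho(x,y)\le h$ for some $y\in O$, and *$h$-far* otherwise. By (1), a trajectory that becomes $h$-near an invariant set remains so.

A nonempty finite set $L$ is an *$h_0$-core* if there is a map $\kappa_0:L\cup f(L)\to L$, fixing $L$, such that $g=\kappa_0\circ f:L\to L$ satisfies
$$d(f^ky,g^k\kappa_0y)\le h_0\qquad(y\in L\cup f(L),\ k\ge0).\tag{6}$$
An equilibrium is a $0$-core.

**Lemma 1.** Let $L$ be an $h_0$-core, and let
$$\mathrm{Orb}(L)=O_0\subseteq O_1\subseteq\dots\subseteq O_J=X$$
be invariant sets. Given tolerances $h_1,\dots,h_J>0$, let $Z_j$ be the set of *exceptional points* of step $j$, namely the points of $O_j$ that are $h_j$-far from $O_{j-1}$. Then
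$$N(h_0+\dots+h_J)\le|L|+\sum_{j=1}^J|Z_j|.$$

*Proof.* We may assume that all $Z_j$ are finite. Put $H_j=h_0+\dots+h_j$ and $\hat X=L\cup Z_1\cup\dots\cup Z_J$, a disjoint union. Define
$$c(x,z)=\begin{cases}\sup_kd(f^kx,g^kz),&z\in L,\\ \rho(x,z)+H_j,&z\in Z_j.\end{cases}$$
In both cases $d(x,z)\le c(x,z)\le\rho(x,y)+c(y,z)$ for all $y$.

We define $\kappa$ inductively so that
$$c(x,\kappa x)\le H_j\quad\text{for }x\in O_j.\tag{7}$$

- On $L\cup f(L)$, put $\kappa=\kappa_0$. Write any other point of $O_0$ as $f^kz$ with $z\in L$, and send it to $g^kz$. Then (6) gives (7) for $j=0$.
- On $Z_j$, let $\kappa$ be the identity.
- For any other $x\in O_j\setminus O_{j-1}$, choose $y\in O_{j-1}$ with $\rho(x,y)\le h_j$, and put $\kappa x=\kappa y$. Then $c(x,\kappa x)\le h_j+H_{j-1}$.

Let $R=\{(x,z):c(x,z)\le H_J\}$. Condition 1 of Definition 3 follows from (7), and condition 3 from $d\le c$.

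For condition 2, we show that $c(fx,\hat fz)\le c(x,z)$. If $z\in L$, this holds because $\hat fz=gz$. If $z\in Z_j$, then $fz\in O_j$, and (1) and (7) give
$$c(fx,\hat fz)\le\rho(fx,fz)+c(fz,\kappa fz)\le\rho(x,z)+H_j=c(x,z).\qquad\square$$

Now fix an invariant set $O$ and a tolerance $h$. Let $\sigma(y\mid A)$ be the set of points on the trajectory of $y$ that are $h$-far from $O\cup\mathrm{Orb}(A)$. It is an initial piece of that trajectory, and it shrinks as $A$ grows.

The *greedy pieces* of an ordered list $y_1,\dots,y_\nu$ are
$$\sigma_i=\sigma(y_i\mid y_1,\dots,y_{i-1}).$$
They are $h$-far from $O$, and points of different pieces are at $\rho$-distance greater than $h$.

**Lemma 2.** Let $Y$ be a set of $\nu$ points whose greedy pieces have at most $Q<\infty$ points in total, for every ordering. Order $Y$ uniformly at random, and put $a_s=\mathbb E|\sigma_s|$. Then $\sum_sa_s\le Q$, the sequence $a_s$ is nonincreasing, and
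$$\mathbb E\,|\sigma(y_i\mid y_1,\dots,y_{s-1})|=a_s\qquad(s\le i\le\nu).\tag{8}$$

*Proof.* The first claim follows by taking expectations. Equation (8) holds because exchanging positions $s$ and $i$ preserves the distribution of the ordering. Finally, $\sigma_{s+1}\subseteq\sigma(y_{s+1}\mid y_1,\dots,y_{s-1})$, so (8) gives $a_{s+1}\le a_s$. □

**The core and the starting points.** Let $M=M(h)<\infty$. Then $T_h(x)\le M$ for all $x$. Call a segment starting at $x$ *complete* if its length is $T_h(x)$. Choose an inclusion-maximal packing of complete segments, and let $L$ be their union.

We claim that $L$ is an $h$-core. Each $y\in f(L)\setminus L$ equals $f^{m+q}x$, where $x$ starts one of these segments, $m+q=T_h(x)$, and (2) holds. Fix one such representation and put $\kappa_0y=f^mx$.

For $k=jq+i$ with $0\le i<q$, we have
$$g^k\kappa_0y=f^{m+i}x,\qquad f^ky=f^{m+(j+1)q+i}x.$$
So (2) gives (6) for this $y$. For $y\in L$, the $g$-trajectory agrees with the $f$-trajectory until the latter first leaves $L$, if it ever does. From that time on, the previous case applies. This proves the claim.

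Put $O=O_0=\mathrm{Orb}(L)$. By maximality, the complete segment of any point $y$ contains a point $h$-near $L$. Hence every nonempty $\sigma(y\mid A)$ is an $h$-segment. The nonempty greedy pieces of any list therefore form a packing together with the segments of $L$, and have at most $M-|L|$ points in total.

Let $Y$ be a maximal set of points that are $h$-far from $L$ and pairwise at $\rho$-distance greater than $h$. Single points are segments, so $\nu=|Y|\le M-|L|$. Every state is $h$-near $L\cup Y$. Thus the step from $\mathrm{Orb}(L\cup Y)$ to $X$, with tolerance $h$, has no exceptional points.

**Proof of (4).** Let $A\subseteq Y$ be nonempty, and order it arbitrarily. The first point after the greedy piece of $y\in A$ is $h$-near $O_0$, or is $h$-near the orbit of an earlier element. In the first case call $y$ a root. Otherwise choose such an earlier element as its parent.

This defines a forest. Colour it by parity of depth, and let $A'$ be the smaller colour class, possibly empty. Then $|A'|\le|A|/2$.

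Every $y\in A$ belongs to $A'$, is a root, or has its parent in $A'$. In each case $\sigma(y\mid A')$ is an initial part of the greedy piece of $y$. So the exceptional points of the step
$$\mathrm{Orb}(L\cup A')\subseteq\mathrm{Orb}(L\cup A)$$
form an $h$-packing, which is $h$-far from $\mathrm{Orb}(L\cup A')$.

Start from $A=Y$ and repeat. The empty set is reached after at most $1+\log_2M$ steps. The exceptional points of each step are $h$-far from $L$ and from the exceptional points of all steps lower in the chain. Together with the segments of $L$, they therefore form a single packing, which has at most $M$ points.

Apply Lemma 1 with all tolerances equal to $h$. The core and the last step contribute $2h$, so the resolution is at most $(3+\log_2M)h$. □

**Proof of (5).** Let $b=M^{1/K}$, and order $Y$ uniformly at random. For $0\le j\le K$, put
$$O_j=\mathrm{Orb}\bigl(L\cup\{y_i:i<b^j\}\bigr),$$
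and put $O_{K+1}=X$. All tolerances are $h$. Since $\nu<b^K$, we have $Y\subseteq O_K$, so $Z_{K+1}=\emptyset$.

For $1\le j\le K$, the set $Z_j$ is the union of the sets $\sigma(y_i\mid\{y_s:s<b^{j-1}\})$ over $b^{j-1}\le i<b^j$. By Lemma 2, the term with index $i$ has expected size $a_{\lceil b^{j-1}\rceil}\le a_{\lceil i/b\rceil}$. Hence
$$\mathbb E\sum_j|Z_j|\le\sum_{i=1}^\nu a_{\lceil i/b\rceil}\le\int_0^\nu a_{\lceil t/b\rceil}\,dt\le b\sum_sa_s\le b(M-|L|).$$
Some ordering satisfies this bound. Lemma 1 then gives $N((K+2)h)\le bM$. □

### B. Theorem 3

**Construction.** Let $m=2K+1$, let $b\ge2$ be an integer, and put $D_t=b^{2^{t-1}}$. Let $\Sigma=\prod_{t=1}^m\{1,\dots,D_t\}$ be the set of *words*. Then
$$w=|\Sigma|=b^{2^m-1},\qquad D_1\cdots D_{t-1}=D_t/b.$$

The states are an equilibrium $x^*$ and all pairs consisting of a word and a clock value. The map $f$ keeps the word and advances the clock, and sends states with the last clock value to $x^*$. The clock runs through phases $t=1,\dots,m$, of lengths $wD_t$. It then runs through a final phase of $w$ values, indexed by the words.

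Give the states integer positions with the following properties.

- States with different clock values are at least $m$ apart, and at least $m$ from $x^*$.
- At a clock value of phase $t$, two words have the same position if they agree in all coordinates after $t$. Otherwise they are at least $m$ apart.
- At the final clock value indexed by $y$, the position of a word is a constant plus its Hamming distance to $y$.

Shift the positions by distinct amounts in $[0,\eta]$, where $\eta=1/(2m)$, and put $h=1+\eta$. This realises $X$ as a finite subset of $\mathbb R$. The system is δ-UB because $X$ is finite, and the isolated equilibrium $x^*$ attracts every state.

Since $m-\eta>2Kh$, states whose integer positions differ by at least $m$ cannot share an abstract state at resolution $Kh$.

**The packing number.** Points of an $h$-packing with the same clock value belong to different segments. In phase $t$, two words differing only in coordinate $t$ are at $\rho$-distance at most $h$. So each clock value of that phase contributes at most $w/D_t$ points, and each final clock value contributes at most $w$.

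Conversely, single states with distinct clock values form a packing. Therefore
$$w\le M(h)\le(m+1)w^2+1\le(m+2)w^2.\tag{9}$$

**The abstraction.** Fix an abstraction with resolution $Kh$. For each word, choose an abstract state related to it at the first clock value, and follow its run. Let $P_t$ partition the words by the abstract state reached at the last clock value of phase $t$. Let $P_0$ consist of singletons.

By determinism, $P_{t-1}$ refines $P_t$, and every clock value of phase $t$ uses at least $|P_t|$ abstract states. Different clock values use different states, so
$$|\hat X|\ge w\sum_{t=1}^mD_t|P_t|.\tag{10}$$
Words in one cell of $P_t$ agree in all coordinates after $t$. Because of the final phase, no cell of $P_m$ contains two words at Hamming distance $m$.

Call a cell of $P_t$ *rich* if, for every $y\in\Sigma$, it contains a word differing from $y$ in each of the first $t$ coordinates. All cells of $P_0$ are rich. No cell of $P_m$ is rich, as one sees by taking $y$ in the cell. Thus every word lies, for some $t$, in a rich cell of $P_{t-1}$ contained in a non-rich cell $C$ of $P_t$.

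Coordinate $t$ is constant on each cell of $P_{t-1}$. If two rich subcells of $C$ had different values of this coordinate, then $C$ would be rich. Hence all words in the rich subcells of $C$ agree in coordinates $t,\dots,m$, and there are at most $D_t/b$ of them.

It follows that $w\le\sum_t|P_t|D_t/b$. With (10), this gives
$$N(Kh)\ge bw^2.$$

Now $b=(w^2)^{1/(2^{m+1}-2)}$ and $2^{-m-1}=4^{-K-1}$. So (9) yields the first assertion for all large $b$.

For the second, take $b=m+3$. Then $N(Kh)>M(h)$, while $\log\log M(h)=O(K)$ and $M(h)\to\infty$ as $K\to\infty$. □

### C. Theorem 4

**Lower bound.** Covering a ball inside $X$ requires $c\,h^{-n}$ states. By (3), $T_{2h}(x)\le N(h)$ for every $x$. Let $j\to\infty$ in (2), with tolerance $2h$. This shows that $f^kx$ is within $2h$ of $x^*$ for all $k\ge T_{2h}(x)$. Hence $\tau(2h)\le N(h)$.

**Upper bound.** Increasing $p$ if necessary, assume $p\ge n$. Rescale so that $\rho(x,x^*)\le1$ on $X$, and fix $A\ge1$ with $\tau(r)\le Ar^{-p}$ for $r\le1$. Below, $C$ denotes constants independent of $h$ and $j$.

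Let $h=2^{-J}$, and consider the invariant sets
$$X_j=\{x:\rho(x,x^*)\le2^{-j}\}.$$
We refine the chain $\{x^*\}\subseteq X_J\subseteq\dots\subseteq X_0=X$ and apply Lemma 1 with core $\{x^*\}$. The first step has tolerance $h$ and no exceptional points.

Fix $0\le j<J$, and put
$$r=2^{-j},\qquad \mu_j=\max(r,h/r),\qquad \eta_j=\tfrac18h\,\mu_j^{1/(4n)},\qquad t=A(r/4)^{-p}.$$
Then $\mu_j\le1$ and $\eta_j\le r/16$. Since $d\le\rho\le\lambda d$, we can partition $X_j$ into $\nu\le C(r/\eta_j)^n$ nonempty cells of $\rho$-diameter at most $\eta_j$. Let $Y$ contain one point from each cell.

Form greedy pieces with $O=X_{j+1}$ and tolerance $\eta_j$. They lie in $X_j\setminus X_{j+1}$, each has at most $t$ points, and each cell meets at most one piece.

Suppose that a piece contains $x$ and $f^kx$, $k\ge1$, in the same cell. By (1), $\rho(x,f^{ik}x)\le i\eta_j$ for all $i$. Take $i=\lfloor r/(4\eta_j)\rfloor\ge r/h$. Since $\rho(x,x^*)>r/2$, we get $\rho(f^{ik}x,x^*)>r/4$. Therefore $ik<\tau(r/4)\le t$, and so $k\le th/r$.

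Each cell thus contains at most $1+th/r$ points of the pieces. Lemma 2 applies with
$$Q=\nu(1+th/r).$$

Order $Y$ at random, put $s=\lfloor\sqrt{\nu Q/t}\rfloor$, and insert the chain
$$X_{j+1}\subseteq X_{j+1}\cup\mathrm{Orb}\{y_i:i\le s\}\subseteq X_{j+1}\cup\mathrm{Orb}(Y)\subseteq X_j,$$
with tolerance $\eta_j$ at each step.

The first step has at most $st$ exceptional points. The second has none if $s\ge\nu$, and otherwise at most $\nu a_{s+1}\le\nu Q/(s+1)$ in expectation. The third has none. So, for some ordering, the total is at most
$$2\sqrt{\nu Qt}=2\nu t\sqrt{1/t+h/r}\le4\nu t\,\mu_j^{1/2},$$
where we used $1/t\le r$. Since $r\ge h$ and $p\ge n$,
$$\nu t\le Ch^{-n}r^{n-p}\mu_j^{-1/4}\le Ch^{-p}\mu_j^{-1/4}.$$
These three steps therefore cost at most $Ch^{-p}\mu_j^{1/4}$ states and $3\eta_j$ in resolution.

For any fixed $\beta>0$,
$$\sum_{j<J}\mu_j^\beta\le\sum_{j<J}\bigl(2^{-j\beta}+2^{-(J-j)\beta}\bigr)$$
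is bounded independently of $J$. Lemma 1 now gives $N(Ch)\le Ch^{-p}$ for dyadic $h$. Monotonicity of $N$ completes the proof. □

## References

[1] R. Coppola, Y. Schnitzer, M. Giacobbe, A. Abate, and M. Mazo Jr., "Existence and synthesis of multi-resolution approximate bisimulations for continuous-state dynamical systems," arXiv:2509.17739, 2025.

[2] Y. Tazaki and J. Imura, "Approximately bisimilar discrete abstractions of nonlinear systems using variable-resolution quantizers," *Proc. American Control Conference*, 2010.

[3] A. Girard, G. Pola, and P. Tabuada, "Approximately bisimilar symbolic models for incrementally stable switched systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[4] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[5] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977, 2025.

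[6] G. Bacci, G. Bacci, K. G. Larsen, and R. Mardare, "On the metric-based approximate minimization of Markov chains," arXiv:1806.00528, 2018.

[7] S. Kiefer and Q. Tang, "Approximate bisimulation minimisation," *Proc. FSTTCS*, 2021.

[8] A. Girard and G. J. Pappas, "Approximation metrics for discrete and continuous systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[9] R. Bowen, "Entropy for group endomorphisms and homogeneous spaces," *Trans. Amer. Math. Soc.*, vol. 153, 1971.

[10] F. Blanchard, B. Host, and A. Maass, "Topological complexity," *Ergodic Theory Dynam. Systems*, vol. 20, 2000.

[11] B. Awerbuch, A. V. Goldberg, M. Luby, and S. A. Plotkin, "Network decomposition and locality in distributed computation," *Proc. FOCS*, 1989.

[12] M. Thorup and U. Zwick, "Approximate distance oracles," *J. ACM*, vol. 52, 2005.

[13] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, 2001.

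[14] M. Vuorinen, *Conformal Geometry and Quasiregular Mappings*, Lecture Notes in Mathematics 1319. Springer, 1988.

[15] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Autom. Control*, vol. 46, 2001.
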